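# AN EXACT ENTROPY INTEGRAL AND THE LAW OF THE LOGARITHM FOR UNIMODAL KERNELS

Claude

*Autonomous unpublished manuscript*

We prove a form of Dudley's entropy bound, valid for every centered Gaussian process, whose constant is one and cannot be lowered. For stationary fields whose covariance decreases along rays, the bound is asymptotically an equality when it is large compared with the standard deviation. This gives an almost sure bound for the maximal deviation of a kernel estimator on the line, on compact intervals inside the region where the density is continuous and positive. The kernel may be any bounded unimodal function vanishing at infinity. The bound is exact under an equicontinuity condition, which holds for all these kernels if the log-density is uniformly continuous. A question of Stute on kernels with monotone power tails is answered.

*AMS subject classifications.* Primary 60G15, 60F15; secondary 62G07.

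*Key words and phrases.* Kernel density estimator, law of the logarithm, entropy integral, Gaussian supremum, mutual information.

**Introduction.** Let $\xi_1,\xi_2,\dots$ be independent real random variables with distribution function $F$. Let $F$ have a continuous positive density $f$ on an open interval $J$, and let $I\subset J$ be a compact interval of positive length. For a kernel $K$ and window-widths $a_n$ put
$$f_n(t)=\frac1{na_n}\sum_{i\le n}K\Big(\frac{t-\xi_i}{a_n}\Big),\qquad \bar f_n(t)=\mathbb Ef_n(t).$$
The usual conditions on the window-widths are

(i) $a_n\downarrow0$, $na_n\uparrow\infty$;  (ii) $\ln a_n^{-1}/(na_n)\to0$;  (iii) $\ln a_n^{-1}/\ln\ln n\to\infty$.

Under these conditions Stute (1982, Theorem 1.3) showed, for $K$ of bounded variation and compact support, that
$$\lim_{n\to\infty}\sqrt{\frac{na_n}{2\ln a_n^{-1}}}\ \sup_{t\in I}\frac{|f_n(t)-\bar f_n(t)|}{\sqrt{f(t)}}=\Big(\int K^2\Big)^{1/2}\quad\text{a.s.}\tag{0.1}$$
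Functional, multivariate, weighted and bandwidth-uniform results followed; see Deheuvels and Mason (1992), Giné and Guillou (2002), Giné, Koltchinskii and Zinn (2004), and Varron and Van Keilegom (2011). All of them concern square integrable kernels. For tails of order $|x|^{-\lambda}$, $\lambda>0$, Stute obtained the bound $o((\ln a_n^{-1}/na_n^{\beta})^{1/2})$ with $\beta=1+1/(2\lambda+1)$, and left open whether this rate is exact.

A slowly decaying kernel spreads its variance over many scales. The maximum then depends on the whole correlation structure of $f_n$, and one needs the size of a Gaussian supremum together with its constant. The theorems of Dudley (1967), Fernique (1975) and Talagrand (1987) give this size up to constant factors, as do the information-theoretic approaches of Liu (2025) and Zadik (2026). Under strong correlation, exact constants have been found model by model. The results closest to ours are those of Bovier and Kurkova (2004) on trees, Bolthausen and Kistler (2006) on finite products, and Bolthausen, Deuschel and Giacomin (2001) and Arguin and Ouimet (2016) on free fields.

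We obtain a general formula. For a centered Gaussian process $X$ with $d(s,t)^2=\mathbb E(X(s)-X(t))^2$, let
$$\mathcal N(\varepsilon)=\sup_\mu\Big(\iint e^{-d(s,t)^2/4\varepsilon^2}\mu(ds)\mu(dt)\Big)^{-1},$$
where $\mu$ runs through the finitely supported probability measures on the index set. This is a maximum diversity in the sense of Leinster and Meckes (2016). In Section 1 we prove, without chaining, that
$$\mathbb E\sup X\le\int_0^\infty\ln\mathcal N(\varepsilon)\,d\varepsilon.\tag{0.2}$$
In Section 2 we show that this bound is attained to first order, up to a bounded number of standard deviations, by every stationary field on a cube of fixed dimension whose covariance is continuous and decreases along rays. No mixing, scaling or tree structure is assumed. Section 3 derives the almost sure lim sup law for unimodal kernels on the line; its lower half needs the equicontinuity condition (E) stated there. Section 4 treats power tails.

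We write $\mathbb E\sup$ for the supremum of the expected maxima over finite sets. We use the Sudakov–Fernique and Dudley inequalities and Gaussian concentration freely. By concentration, a supremum of centered Gaussian variables with variances at most $\sigma^2$ has variance at most $\sigma^2$. Also, the expected maximum of $n$ such suprema exceeds the largest of their means by at most $\sigma\sqrt{2\ln n}$. A VC-subgraph class with envelope $\Phi$ is covered, in any $L^2$ space of a finite measure, by $(C/\delta)^C$ balls of radius $\delta\|\Phi\|_2$, where $0<\delta<1$ and $C$ depends only on the VC index (van der Vaart and Wellner (1996), Section 2.6). Finally,
$$\int_0^\infty\min\{x,\,y/2\varepsilon^2\}\,d\varepsilon=\sqrt{2xy}.\tag{0.3}$$

**1. An entropy bound.** Take finitely many indices $t_i$ and write $X(t_i)=\langle x_i,Z\rangle$, with $x_i\in\mathbb R^q$ and $Z$ standard normal. For $u\ge0$ the matrix $G_{ij}(u)=\exp(-u|x_i-x_j|^2/4)$ is positive semidefinite. For positive weights $p_i$ define
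$$S(u,p)=\max_{v_i>0}\Big\{1+2\sum_ip_i\ln(v_i/p_i)-\sum_{i,j}G_{ij}(u)v_iv_j\Big\}.\tag{1.1}$$
For a probability vector $p$ this is the entropic cost of transporting $p$ to itself (see Feydy et al. (2019)). Write $v$ as a multiple of a probability vector $\mu$ and optimize over the multiple. Since $\sum p_i\ln(\mu_i/p_i)\le0$, this gives
$$0\le S(u,p)\le-\ln\min_\mu\sum_{i,j}G_{ij}(u)\mu_i\mu_j,\qquad S(0,p)=0.\tag{1.2}$$

Let $U=x_\iota$, where the index $\iota$ has law $p$. Let $\mathcal I(u)$ be the mutual information between $U$ and $\sqrt u\,U+Z'$, with $Z'$ an independent standard normal vector. Let $\operatorname{mmse}(u)$ be the least mean square error in estimating $U$ from this observation. Guo, Shamai and Verdú (2005) showed that
$$\mathcal I(u)=\tfrac12\int_0^u\operatorname{mmse}(s)\,ds.\tag{1.3}$$

LEMMA 1.1. *For every coupling of $U$ and $Z$,*
$$\mathbb E\langle U,Z\rangle\le\int_0^\infty\mathcal I(\varepsilon^{-2})\,d\varepsilon\le2\,\mathbb E\max_i\langle x_i,Z\rangle.$$

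PROOF. Let $\mu_t$ and $\gamma_t$ be the laws of $U+\sqrt tZ'$ and $\sqrt tZ'$. Let $w(t)$ be the maximum of $\mathbb E\langle V,Z\rangle$ over couplings with $V\sim\mu_t$. The quadratic Wasserstein distance satisfies
$$W_2^2(\mu_s,\gamma_t)=\mathbb E|U|^2+qs+qt-2\sqrt t\,w(s).$$
Write $h$ for differential entropy. The evolution variational inequality for the heat flow (Ambrosio, Gigli and Savaré (2008), Chapter 11) gives
$$W_2^2(\mu_t,\nu)-W_2^2(\mu_s,\nu)\le(t-s)\big(h(\mu_t)-h(\nu)\big),\qquad0<s<t,$$
for every $\nu$ with finite entropy and second moment. Take $\nu=\gamma_t$. As $h(\mu_t)-h(\gamma_t)=\mathcal I(1/t)$, we get
$$w(t)-w(s)\ge\frac{t-s}{2\sqrt t}\big(q-\mathcal I(1/t)\big).$$
Summing over fine partitions and letting $s\downarrow0$,
$$w(t)-w(0)\ge q\sqrt t-\int_0^{\sqrt t}\mathcal I(\varepsilon^{-2})\,d\varepsilon.$$
Also $w(t)\le(q\,\mathbb E|U|^2+q^2t)^{1/2}=q\sqrt t+o(1)$ as $t\to\infty$. This proves the first inequality.

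The second is Zadik's (2026) argument. Put $\varphi(s)=\max_i(\langle x_i-U,Z'\rangle-s|x_i-U|^2/2)$. The maximizer $\hat x$ is a function of $sU+Z'$. Moreover $\varphi'(s)=-|\hat x-U|^2/2$ almost everywhere, and $\varphi(\infty)=0$. Hence
$$2\,\mathbb E\max_i\langle x_i,Z\rangle=2\,\mathbb E\varphi(0)\ge\int_0^\infty\operatorname{mmse}(s^2)\,ds.$$
By (1.3) the last integral is the one in the lemma. □

Kolchinsky and Tracey (2017) bounded $\mathcal I(u)$ from above by pairwise distances, with $u/2$ in the exponent. The exact constant requires the exponent $u/4$ of $G(u)$.

LEMMA 1.2. $S(u/2,p)\le\mathcal I(u)\le S(u,p)$.

PROOF. As a function of $\theta_i=\ln v_i$, the expression in (1.1) is strictly concave and tends to $-\infty$ at infinity. At the maximizer, the matrix $\pi_{ij}=v_iG_{ij}v_j$ has row sums $p_i$. The Hessian in $\theta$ there is $-2(P+\pi)$, where $P=\operatorname{diag}(p)$. By the implicit function theorem $S$ is smooth and $\partial\theta/\partial p=(P+\pi)^{-1}$. Since $\partial S/\partial p_i=2\theta_i-2\ln p_i-2$,
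$$\nabla_p^2S=2(P+\pi)^{-1}-2P^{-1},\qquad\partial_uS=\tfrac14\sum_{i,j}\pi_{ij}|x_i-x_j|^2.$$
The matrix $Q=P^{-1/2}\pi P^{-1/2}$ is positive semidefinite and similar to a stochastic matrix. Its spectrum therefore lies in $[0,1]$. Put $\bar x=\sum p_ix_i$ and $y_l=(\sqrt{p_i}\,(x_i-\bar x)_l)_i$ for $l\le q$. Then $\partial_uS=\frac12\sum_ly_l^T(1-Q)y_l$.

Let $p(s)$ be the conditional law of $\iota$ given the path of $sU+W(s)$ up to time $s$, where $W$ is an independent Brownian motion. It solves the filtering equation $dp_i=p_i\langle x_i-\bar x,d\widetilde W\rangle$, with $\widetilde W$ the innovation Brownian motion. By Itô's formula the bounded process $S(\alpha(u-s),p(s))$, $0\le s\le u$, has drift
$$-\sum_ly_l^T\Big[\frac\alpha2(1-Q)+Q(1+Q)^{-1}\Big]y_l,$$
with $Q$ and $y_l$ evaluated at the current point. It starts at $S(\alpha u,p)$ and ends at $0$. On $[0,1]$ the function $\frac\alpha2(1-z)+z/(1+z)$ is at least $\frac12$ if $\alpha=1$, and at most $\frac12$ if $\alpha=\frac12$. Since $\mathbb E\sum_l|y_l|^2=\operatorname{mmse}(s)$, both inequalities follow from (1.3) on taking expectations. □

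Let $\Gamma$ be the supremum of $\int_0^\infty S(\varepsilon^{-2},p)\,d\varepsilon$ over all finitely supported probability measures $p$ on the index set. It depends only on the metric $d$.

THEOREM 1.3. *For every centered Gaussian process,*
$$2^{-3/2}\,\Gamma\le\mathbb E\sup X\le\Gamma\le\int_0^\infty\ln\mathcal N(\varepsilon)\,d\varepsilon.$$

PROOF. We may assume that the index set is finite. The first inequality follows from $S(u,p)\le\mathcal I(2u)$ and Lemma 1.1. For the second, let $U$ be a point $x_i$ maximizing $\langle x_i,Z\rangle$, let $p$ be its law, and apply both lemmas. The third is (1.2). □

For $n$ independent standard normal variables, $\ln\mathcal N(\varepsilon)\le\min\{\ln n,1/2\varepsilon^2\}$. The bound is then at most $\sqrt{2\ln n}$, so the constant one in (0.2) cannot be lowered.

**2. Covariances that decrease along rays.** Let $X$ be a centered stationary Gaussian field on $\mathbb R^m$ with continuous covariance and variance $\sigma^2$. Put
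$$D(s)=\mathbb E(X(s)-X(0))^2,\qquad H(\varepsilon)=-\ln\Big(2^{-m}\int_{[-1,1]^m}e^{-D(s)/4\varepsilon^2}\,ds\Big).$$
In this section $0<\eta<1$, and constants $C,c>0$ depend only on $m$ and $\eta$.

In the next two lemmas $\sigma=1$ and $D(s)=2\sum_k\nu_k(1-\cos k\cdot s)$, where $\nu$ is a probability measure on finitely many frequencies $k\in\mathbb R^m$. For a set $A$ of frequencies let
$$M_A=\mathrm{Id}+\sum_{k\in A}\nu_kkk^T,\qquad R(A)=\tfrac12\ln\det M_A.$$
Adding $k$ to $A$ increases $R$ by $\frac12\ln(1+\nu_kk^TM_A^{-1}k)$, which decreases as $A$ grows. Thus $R$ is submodular. The first lemma divides the entropy among the frequencies, using the exchange argument of Fujishige (1980).

LEMMA 2.1. *There are $w_k\ge0$ such that $w(A):=\sum_{k\in A}w_k\le R(A)$ for all $A$, and*
$$\int_0^\infty H(\varepsilon)\,d\varepsilon\le\sum_k\sqrt{2\nu_kw_k}+C.$$

PROOF. Let $w$ maximize $\sum\sqrt{\nu_kw_k}$ under these constraints. Call $A$ tight if $w(A)=R(A)$. By submodularity, unions and intersections of tight sets are tight. Every $k$ lies in a tight set, since otherwise $w_k$ could be increased. Let $A(k)$ be the smallest one.

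If $l\in A(k)$ and $w_l>0$, a little mass can be moved from $l$ to $k$ without violating a constraint. Optimality forces $w_l/\nu_l\le w_k/\nu_k$. Hence $A=\{k:w_k\le\nu_k/2\varepsilon^2\}$ is a union of sets $A(k)$, and is tight.

Let $\varepsilon\le1$ and $V=\varepsilon M_A^{-1/2}V_0$, where the coordinates of $V_0$ are independent with the symmetric triangular density on $[-m^{-1/2},m^{-1/2}]$. Then $V\in[-1,1]^m$, and its density is at most $C\varepsilon^{-m}e^{R(A)}$. Its characteristic function is nonnegative, and
$$\sum_{k\in A}\nu_k\mathbb E(k\cdot V)^2\le\varepsilon^2\sum_{k\in A}\nu_kk^TM_A^{-1}k\le m\varepsilon^2.$$
So $\mathbb ED(V)\le2\nu(A^c)+m\varepsilon^2$. Jensen's inequality under the law of $V$ gives
$$H(\varepsilon)\le R(A)+\frac{\nu(A^c)}{2\varepsilon^2}+m\ln\frac1\varepsilon+C=\sum_k\min\Big\{w_k,\frac{\nu_k}{2\varepsilon^2}\Big\}+m\ln\frac1\varepsilon+C.$$
For $\varepsilon>1$ use $H(\varepsilon)\le\varepsilon^{-2}$. Now integrate and apply (0.3). □

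Fix a smooth covariance function $\Lambda$ on $\mathbb R$ with $\Lambda(0)=1$ and support in $[-1,1]$. Let $Z_k$ be independent centered stationary Gaussian processes with covariance $\Lambda$, and put $Y(t)=\sum_k\sqrt{\nu_k}\,Z_k(k\cdot t)$. We find a high point of $Y$ by planting one and resampling its location. This device is borrowed from Mossel, Niles-Weed, Sun and Zadik (2025).

LEMMA 2.2. *With $w$ as in Lemma 2.1,*
$$\mathbb E\sup_{[0,1]^m}Y\ge(1-\eta)\sum_k\sqrt{2\nu_kw_k}-C.$$

PROOF. Put $g_k=(1-\eta)\sqrt{2w_k}$. Let $\tau$ be uniform on $[0,1]^m$ and independent of $Z=(Z_k)$, and let $Z_k^*=Z_k+g_k\Lambda(\cdot-k\cdot\tau)$. Given $\tau=t$, the law of $Z^*$ has density
$$L(t,Z)=\prod_k\exp\big(g_kZ_k(k\cdot t)-g_k^2/2\big)$$
with respect to that of $Z$. Hence $\bar L=\int_{[0,1]^m}L(t,Z^*)\,dt$ satisfies $\mathbb P(\bar L\le\delta)\le\delta$.

Given $(\tau,Z)$, draw $\tau'$ from the density $L(\cdot,Z^*)/\bar L$ on $[0,1]^m$. Then $(\tau',Z^*)$ and $(\tau,Z^*)$ have the same law, so $\mathbb EZ_k^*(k\cdot\tau')=g_k$. With $A_s=\{k:|k\cdot s|\le1\}$, the Cauchy–Schwarz inequality gives
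$$\mathbb EY(\tau')=\sum_k\sqrt{\nu_k}\,g_k\big(1-\mathbb E\Lambda(k\cdot(\tau'-\tau))\big)\ge\sum_k\sqrt{\nu_k}\,g_k-\mathbb E\sqrt{2w(A_{\tau'-\tau})}.$$
It therefore suffices to prove, for every integer $y\ge1$, that
$$\mathbb P(\tau'-\tau\in\Sigma)\le Ce^{-cy},\qquad\Sigma=\{s\in[-1,1]^m:y\le w(A_s)<y+1\}.\tag{2.1}$$

*High frequencies.* Let $B_s=\{k\in A_s:|k|\le e^{3y}\}$. Let $\Sigma_1$ be the part of $\Sigma$ on which $w(A_s\setminus B_s)\ge1$, and let $\Sigma_0=\Sigma\setminus\Sigma_1$. The constraints give $w(\{|k|\le e^x\})\le m(x+1)$ for $x\ge0$. By Markov's inequality the volume of $\Sigma_1$ satisfies
$$|\Sigma_1|\le C\sum_{|k|>e^{3y}}w_k/|k|\le Cye^{-3y}.\tag{2.2}$$

*Low frequencies.* Put $\chi(x)=x$ for $|x|\le1$ and $\chi(x)=2\operatorname{sgn}x$ otherwise, and let
$$\varrho(s,s')^2=\sum_{|k|\le e^{3y}}w_k\big(\chi(k\cdot s)-\chi(k\cdot s')\big)^2.$$
Since $\chi$ is monotone, the functions $k\mapsto\chi(k\cdot s)$ form a VC-subgraph class. The weights in the sum total at most $4my$. So $\mathbb R^m$ is covered by $(C/\delta)^C$ sets of $\varrho$-diameter at most $\delta\sqrt y$. Note that $w(B_s\triangle B_{s'})\le\varrho(s,s')^2$.

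We claim that
$$|\Sigma_0|\le Ce^{-(1-\eta/4)y}.\tag{2.3}$$
Assume $|\Sigma_0|>0$. Taking $\delta^2=\eta/8m$, we find $\Sigma'\subset\Sigma_0$ with $|\Sigma'|\ge c|\Sigma_0|$ and diameter at most $\delta\sqrt y$. Fix $s_0\in\Sigma'$. Let $A$ consist of those $k\in B_{s_0}$ which lie in $B_s$ for all $s\in\Sigma'$ outside a set of volume at most $|\Sigma'|/2m$. By Markov's inequality $w(B_{s_0}\setminus A)\le2m\delta^2y$. Hence $w(A)\ge(1-\eta/4)y-1$.

Choose any $v_1,\dots,v_m$ from $A$ and the coordinate unit vectors. The set $\{s:|v_i\cdot s|\le1\text{ for all }i\}$ contains half of $\Sigma'$, so $|\det(v_1,\dots,v_m)|\le2^{m+1}/|\Sigma'|$. The Cauchy–Binet formula now gives $\det M_A\le C|\Sigma'|^{-2}$. Since $w(A)\le R(A)$, (2.3) follows.

*The posterior mass.* Condition on $\tau$. The Gaussian process
$$V(s)=\sum_{k\in B_s}g_kZ_k(k\cdot(\tau+s))$$
has variance at most $8my$, and its canonical metric is at most $C\varrho$. Dudley's inequality gives $\mathbb E\sup V\le C\sqrt y$. By concentration the event $\mathcal G=\{\sup V\le\eta y/4\}$ fails with probability at most $Ce^{-cy}$. We have
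$$L(\tau+s,Z^*)=\prod_k\exp\big(g_kZ_k(k\cdot(\tau+s))-g_k^2/2+g_k^2\Lambda(k\cdot s)\big).$$
For $s\in\Sigma_1$ this has mean at most $e^{2(y+1)}$. For $s\in\Sigma_0$, the product over $k\in B_s$ is at most $e^{\eta y/4+(1-\eta)(y+1)}$ on $\mathcal G$, and the remaining product has mean at most $e^2$. By (2.2) and (2.3),
$$\mathbb E\Big[1_{\mathcal G}\int_\Sigma L(\tau+s,Z^*)\,ds\Big]\le Ce^{-\eta y/2}.$$
Distinguishing whether or not $\bar L\le e^{-\eta y/4}$, we obtain (2.1). □

The theorem is stated for $N$ independent copies of the field, because this is the form needed for almost sure results.

THEOREM 2.3. *Suppose that $D(xs)\le D(s)$ for all $s\in\mathbb R^m$ and $0\le x\le1$. Let $X_1,\dots,X_N$ be independent copies of $X$, and put*
$$\mathcal E_N=\int_0^\infty\min\Big\{\frac{\sigma^2}{2\varepsilon^2},\ \ln N+H(\varepsilon)\Big\}\,d\varepsilon.$$
*Then $\mathcal E_1=\int_0^\infty H(\varepsilon)\,d\varepsilon$, and for every $0<\eta<1$*
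$$(1-\eta)\,\mathcal E_N-C(m,\eta)\,\sigma\ \le\ \mathbb E\max_{i\le N}\sup_{[0,1]^m}X_i\ \le\ \mathcal E_N+2\sqrt m\,\sigma.$$

PROOF. Let $\sigma=1$. Along each ray the covariance decreases to a limit. This limit is the mass at zero of a spectral measure, hence nonnegative. Thus $D\le2$ and $H(\varepsilon)\le1/2\varepsilon^2$, which gives the formula for $\mathcal E_1$.

*Upper bound.* The function $\psi=e^{-D/4\varepsilon^2}$ is positive definite. Hence $\iint\psi(s-t)\mu(ds)\mu(dt)$ does not increase if $\mu$ is convolved with the uniform law on $[-\frac32,\frac32]^m$. If $\mu$ is carried by $[0,1]^m$, the difference $s-t$ then has density at least $9^{-m}$ on $[-1,1]^m$. So the double integral is at least $(2/9)^me^{-H(\varepsilon)}$. For $N$ copies of the cube, the Cauchy–Schwarz inequality and $D\le2$ give
$$\ln\mathcal N(\varepsilon)\le\min\{1/2\varepsilon^2,\ \ln N+H(\varepsilon)+2m\}.$$
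Now use Theorem 1.3 and (0.3).

*Lower bound for $N=1$.* For any spectral measure $\nu$, let $Y$ have covariance $\int\Lambda(k\cdot s)\,\nu(dk)$. We first show that
$$\mathbb E\sup_{[0,1]^m}Y\ge(1-\eta)\int_0^\infty H(\varepsilon)\,d\varepsilon-C.\tag{2.4}$$
For finitely supported $\nu$ this is Lemmas 2.1 and 2.2. It extends to compactly supported $\nu$ by weak approximation: the canonical metrics are uniformly Lipschitz, so the left side converges, and Fatou's lemma applies on the right. For general $\nu$, move the mass outside a large ball to the origin. This reduces the increments of $Y$, and Fatou's lemma applies again.

Write $\Lambda(x)=\mathbb E\cos\omega x$, where $\mathbb E\omega^2<\infty$. Then $\mathbb E(Y(s)-Y(0))^2=\mathbb ED(\omega s)$. The hypothesis and the triangle inequality give $D(xs)\le\lceil|x|\rceil^2D(s)$. So for a large integer $b$, depending only on $\eta$, we have $\mathbb ED(\omega s/b)\le(1+\eta)D(s)$. By concentration and the Sudakov–Fernique inequality,
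$$\mathbb E\sup_{[0,1]^m}Y\le\mathbb E\sup_{[0,1/b]^m}Y+\sqrt{2m\ln b}\le(1+\eta)\,\mathbb E\sup_{[0,1]^m}X+C.$$
Combine this with (2.4) and rename $\eta$.

*Lower bound for general $N$.* Let $X'$ be the field on $\mathbb R^{m+1}$ with covariance $(1-D(s)/2)(1-N|u|)^+$. It satisfies the hypothesis, and its function $H'$ obeys $e^{-H'}\le e^{-1/2\varepsilon^2}+e^{-H}/N$. As $H'\ge0$, (0.3) gives $\int H'\ge\mathcal E_N-\sqrt{2\ln2}$. For $0\le u<1$ the increments of $X'$ are dominated by those of
$$X_{\lfloor Nu\rfloor+1}(s)+\sqrt2\,W(Nu-\lfloor Nu\rfloor),$$
where $W$ is a single independent Brownian motion. Apply the case $N=1$ to $X'$. □

The covariances admitted here are closed under sums, products and linear changes of variables. Some hypothesis is needed for the lower bound. Let $X$ be a sum of $n$ independent sinusoids of unit variance, so that $\mathbb E\sup X\le n\sqrt{\pi/2}$. Let the frequencies and their successive ratios tend to infinity. Then $H(\varepsilon)\to n(z-\ln I_0(z))$, where $z=1/2\varepsilon^2$ and $I_0$ is the modified Bessel function. This limit increases in $z$, and $I_0(z)\le e^{z^2/4}$. Its integral is therefore at least $4n/3$, while $\sigma=\sqrt n$.

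**3. Limit theorems for unimodal kernels.** We return to $F$, $f$ and $I$ of the Introduction. No assumption is made on $F$ outside $J$. Call $K\not\equiv0$ *unimodal* if it is bounded, right continuous, nondecreasing on $(-\infty,0)$, nonincreasing on $[0,\infty)$, and tends to zero at $\pm\infty$. Put
$$K_{a,t}(x)=K\Big(\frac{t-x}a\Big),\qquad\sigma_a^2(t)=\operatorname{Var}K_{a,t}(\xi_1),\qquad\sigma_a=\sup_{t\in I}\sigma_a(t).$$
For $c\ge0$ let $K^c=(K-c)^+$ and $\Delta^c(s)=\int(K^c(x+s)-K^c(x))^2dx$. Define
$$H^c_{a,t}(\varepsilon)=-\ln\int_0^1\exp\Big(-\frac{f(t)\,a\,\Delta^c(s/a)}{4\varepsilon^2}\Big)ds,$$
$$B^c(a,t,\ell)=\int_0^\infty\min\Big\{\frac{\sigma_a^2(t)}{2\varepsilon^2},\ \ell+H^c_{a,t}(\varepsilon)\Big\}\,d\varepsilon.$$
Fix any $r>0$ with $I+[-r,r]\subset J$. Let $c(x)=\max\{K(x),K(-x)\}$, and set
$$B(a,\ell)=\sup_{t\in I}B^{c(r/a)}(a,t,\ell).$$
For the lower bound we need the condition
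$$\lim_{h\downarrow0}\ \limsup_{a\downarrow0}\ \sup_{s,t\in I,\ |s-t|\le h}\frac{|\sigma_a(s)-\sigma_a(t)|}{\sigma_a}=0.\tag{E}$$
If $F$ has a density on $\mathbb R$ with uniformly continuous logarithm, then (E) holds for every unimodal $K$. This is clear from $\sigma_a^2(t)=\min_z\int(K(x/a)-z)^2f(t-x)\,dx$.

THEOREM 3.1. *Let $K$ be unimodal and let $(a_n)$ satisfy* (i) *and* (ii). *Then*
$$\limsup_{n\to\infty}\ \frac{\sqrt n\,a_n\sup_{t\in I}|f_n(t)-\bar f_n(t)|}{B(a_n,\ln\ln n)}\le1\quad\text{a.s.}$$
*If* (E) *holds, the lim sup equals $1$ a.s.*

PROOF. *Step 1: preliminaries.* By right continuity, $t$ may be restricted to a countable set. For bounded intervals $A\subset A'$ and $s\ge0$,
$$\int(1_{A+s}-1_A)(1_{A'+s}-1_{A'})=|(A+s)\setminus A'|+|(A-s)\setminus A'|.$$
This is nondecreasing in $s$ and at most $2s$. Integrating over level sets, we find for every unimodal $k$ that
$$\int(k(x+s)-k(x))^2dx\ \text{ is nondecreasing in }s\ge0\text{ and at most }2s\sup k^2.\tag{3.1}$$
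By (0.3),
$$\sigma_a\sqrt{2\ell}\le B(a,\ell)\le B(a,x\ell)\le xB(a,\ell),\qquad x\ge1.\tag{3.2}$$
For small $a$, both $\Delta^{c(r/a)}(1)$ and $\sigma_a^2(t)/a$ are bounded away from zero. With (3.1) this gives $B(a,\ell)^2\ge\text{const}\cdot a\ln a^{-1}$ for $\ell\ge1$. Treating the cases $a_n\ge n^{-1/2}$ and $a_n<n^{-1/2}$ separately, we get from (ii)
$$n^{-1/2}\ln n=o(B(a_n,1)).\tag{3.3}$$

Let $T_n(a,t)=\sum_{i\le n}(K_{a,t}(\xi_i)-\mathbb EK_{a,t}(\xi_i))$, and let $X(a,t)$ be centered Gaussian with the covariance of $T_1$. Komlós, Major and Tusnády (1975) coupled the uniform empirical process with a Brownian bridge so that their uniform distance is $O(n^{-1/2}\ln n)$ with probability at least $1-n^{-2}$. Integrating over level sets, we obtain with the same probability
$$\sup_{a,t}|n^{-1/2}T_n(a,t)-X(a,t)|=O(n^{-1/2}\ln n).\tag{3.4}$$

Let $M$ be a supremum of centered Gaussian variables with variances at most $\bar\sigma^2$. Let $M_N$ be the expected maximum of $N$ independent copies of $M$. Chebyshev's inequality, applied to that maximum, gives
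$$\mathbb P(M>M_N+2\bar\sigma)\le1/N,\qquad\mathbb P(M\ge M_N-2\bar\sigma)\ge1/(2N).\tag{3.5}$$

*Step 2: the stationary part.* Fix $0<\eta<\frac12$. From now on $C$ denotes absolute constants, while $C_\eta$ may depend on $\eta$ and on the data of the theorem. Choose $\rho<\frac12\min\{r,|I|,1\}$ so small that, on $I+[-r,r]$, we have $3\rho f\le\eta$, and $f(x)\le(1+\eta)f(y)$ whenever $|x-y|\le2\rho$.

Consider window-widths $a\in[a',a'']$, where $a''\le(1+\eta)a'$. Put $c=c(\rho/a'')$ and write
$$K=c+K^c-\widetilde K,\qquad\widetilde K=(c-K)^+.$$
Then $K^c_{a,t}$ vanishes outside $[t-\rho,t+\rho]$, and $\widetilde K_{a,t}$ vanishes on an interval of length $\rho/2$ adjacent to $t$. Both are 1-Lipschitz functions of $K_{a,t}$, so their variances are at most $\sigma_a^2(t)$. A variable that vanishes with probability $p$ has variance at least $p$ times its second moment. Moreover $\sup_{t\in I}\widetilde K_{a,t}(x)$ is attained at an endpoint of $I$. Hence
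$$f(t)\,a\int(K^c)^2\le(1+C\eta)\sigma_a^2(t),\qquad\int\sup_{t\in I}\widetilde K_{a,t}^2\,dF\le C_\eta\sigma_a^2.\tag{3.6}$$

Given $(a,t)$, let $Y$ be a stationary Gaussian process with
$$D(s)=f(t)\,a\,\Delta^c(s/a)\quad\text{and variance}\quad v=\max\Big\{\sigma_a^2(t),\ f(t)\,a\int(K^c)^2\Big\}.$$
It is a moving average of white noise plus an independent random constant. By (3.1), Theorem 2.3 applies. With (3.6) it gives, for independent copies $Y_i$,
$$(1-\eta)B^c(a,t,\ln N)-C_\eta\sigma_a\le\mathbb E\max_{i\le N}\sup_{[0,1]}Y_i\le(1+C\eta)B^c(a,t,\ln N)+C\sigma_a.\tag{3.7}$$
Since $c\ge c(r/a)$, we also have $B^c(a,t,\ell)\le B(a,\ell)$.

Let $\widetilde X(a,t)$ be the Gaussian process belonging to $\widetilde K$. As $K$ is the minimum of two monotone functions, the functions $\widetilde K_{a,t}$ form a VC-subgraph class of bounded index. They increase as $a$ decreases. By (3.6) and Dudley's inequality,
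$$\mathbb E\sup\{\widetilde X(\tilde a,t):a\le\tilde a\le a'',\ t\in I\}\le C_\eta\sigma_a.\tag{3.8}$$

*Step 3: blocking.* Take $n_1$ large and $n_{j+1}=\lfloor(1+\eta)n_j\rfloor$. By (i), Step 2 applies to the block $n_j\le n\le n_{j+1}$, with $a''=a_{n_j}$ and $a'=a_{n_{j+1}}$. The function
$$e(a)^2=a''\int(K^c)^2+\int\sup_{t\in I}\widetilde K_{a,t}^2\,dF$$
is monotone on $[a',a'']$, and $C_\eta^{-1}\sigma_a\le e(a)\le C_\eta\sigma_a$. Group the $a_n$ of the block according to the value of $\lfloor\ln e(a_n)\rfloor$. There are at most $C_\eta+\ln(\sigma_{a'}/\sigma_{a''})$ groups. The logarithms telescope and $\sigma_a\le\sup K$, so the first $j$ blocks contain at most $C_\eta j$ groups.

Within a group let $\sigma$ be the least value of $\sigma_a$; the largest is at most $C_\eta\sigma$. Divide the pairs $(a,t)$ of the group into at most $C_\eta$ cells, on each of which $t$ varies by at most $\rho$ and $\sigma_a(t)$ by at most $\eta\sigma$.

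*Step 4: the upper bound.* Fix a cell of block $j$. Put $\ell=\ln\ln n_j$ and $N=\lceil e^{(1+\eta)\ell}\rceil$. Choose $(a_0,t_0)$ in the cell with $B(a_0,\ell)$ minimal, and let $Y$, $D$, $v$ belong to this point. Since $K^c(x/a)$ is nonnegative and monotone in $a$,
$$\int\big(K^c(x/a)-K^c(x/\tilde a)\big)^2dx\le|a-\tilde a|\int(K^c)^2.$$
With (3.1) and (3.6) this shows that, within the cell,
$$\operatorname{Var}(K^c_{a,t}-K^c_{\tilde a,\tilde t})\le(1+C\eta)D\big((1+\eta)(t-\tilde t)\big)+C_\eta\sigma^2|a-\tilde a|/a_0.$$
Also $\sigma_a^2(t)\le(1+\eta)v+2\eta\sigma^2$ there. Let $X_i$ be independent copies of $X$. The increments of $(i,a,t)\mapsto X_i(a,t)$ are then dominated by those of
$$(1+C\eta)Y_i((1+\eta)t)+C\sqrt\eta\,\sigma\zeta_i+C_\eta\big(\widetilde X(a,t)+\sigma W(a/a_0)\big).$$
Here the $\zeta_i$ are standard normal, $W$ is a Brownian motion, and all ingredients are independent. Note that $\widetilde X$ and $W$ do not depend on $i$. By (3.2), (3.7) and (3.8),
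$$\mathbb E\max_{i\le N}\sup_{\rm cell}X_i\le(1+C\sqrt\eta)B(a_0,\ell)+C_\eta\sigma,$$
and $\sigma\le B(a_0,\ell)/\sqrt{2\ell}$. By (3.3)–(3.5) and symmetry, for large $j$,
$$\mathbb P\Big(\sup_{\rm cell}|T_{n_{j+1}}|>(1+C\sqrt\eta)\sqrt{n_{j+1}}\,B(a_0,\ell)\Big)\le3/N\le C_\eta j^{-1-\eta}.$$

To pass to all $n$ in the block, stop at the first $n$ and the first point of the cell at which a given level is exceeded. Chebyshev's inequality for the remaining increment at that point gives
$$\mathbb P\Big(\max_{n\le n_{j+1}}\sup_{\rm cell}|T_n|>x+C_\eta\sigma\sqrt{n_{j+1}}\Big)\le2\,\mathbb P\Big(\sup_{\rm cell}|T_{n_{j+1}}|>x\Big).$$
The first $j$ blocks contain at most $C_\eta j$ cells, so the resulting probabilities are summable. By the Borel–Cantelli lemma and the choice of $a_0$, the lim sup is at most $1+C\sqrt\eta$. Let $\eta\to0$.

*Step 5: the lower bound.* Assume (E). Fix a small $a$ and use Step 2 with $a'=a''=a$.

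We first compare the truncation levels $c$ and $c(r/a)$. Each of the events $K_{a,t}(\xi_1)\ge c$ and $K_{a,t}(\xi_1)\le c(r/a)$ has probability at least $C_\eta^{-1}$. Hence $c-c(r/a)\le C_\eta\sigma_a$. Applying (3.1) to $K^{c(r/a)}-K^c$, we get
$$a\Delta^{c(r/a)}(s/a)\le(1+\eta)\,a\Delta^c(s/a)+C_\eta\sigma_a^2|s|.$$
Two nonincreasing functions on $[0,1]$ are positively correlated, and $\int_0^1e^{-xs}ds\ge1/(1+x)$. Therefore
$$H^{c(r/a)}_{a,t}(\varepsilon)\le H^c_{a,t}(\varepsilon/\sqrt{1+\eta})+\ln(1+C_\eta\sigma_a^2/\varepsilon^2).$$
Given $N$, we can thus choose $t_0\in I$ with
$$B(a,\ln N)\le(1+\eta)B^c(a,t_0,\ln N)+C_\eta\sigma_a.\tag{3.9}$$

Let $Y$, $D$, $v$ belong to $(a,t_0)$. By (E) there is an interval $I'\subset I$ containing $t_0$, of length $h\le\rho$ independent of $a$, on which $\sigma_a(t)\ge\sigma_a(t_0)-\eta\sigma_a$. For $s,t\in I'$ the function $K^c_{a,t}-K^c_{a,s}$ vanishes outside a set of probability at most $\eta$. So
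$$D(t-s)\le(1+C\eta)\operatorname{Var}(K_{a,t}-K_{a,s})+C_\eta\operatorname{Var}(\widetilde K_{a,t}-\widetilde K_{a,s}),$$
and $v\le(1+C\eta)\sigma_a^2(t)+C\eta\sigma_a^2$. On $I'$ the increments of $(i,t)\mapsto Y_i(t)$ are therefore dominated by those of
$$(1+C\eta)X_i(a,t)+C\sqrt\eta\,\sigma_a\zeta_i+C_\eta\widetilde X(a,t).$$
By concentration, replacing $[0,1]$ by $I'$ in (3.7) costs at most $C_\eta\sigma_a$. Now (3.2) and (3.7)–(3.9) yield
$$\mathbb E\max_{i\le N}\sup_{t\in I}X_i(a,t)\ge(1-C\sqrt\eta)B(a,\ln N)-C_\eta\sigma_a.$$

Redefine $n_j=j^{2j}$, and take $a=a_{n_j}$ and $N=\lfloor(\ln n_j)^{1-\eta}\rfloor$. The events
$$\sup_{t\in I}(T_{n_j}-T_{n_{j-1}})(a,t)>(1-C\sqrt\eta)\sqrt{n_j}\,B(a,\ln\ln n_j)$$
are independent. By (3.2)–(3.5) their probabilities are eventually at least $1/(3N)$, which is not summable in $j$. So infinitely many of them occur.

On each event choose a point $t_j$ exceeding the level, as a function of the observations with $n_{j-1}<i\le n_j$. By Chebyshev's inequality, $|T_{n_{j-1}}(a,t_j)|>\sigma_a\sqrt{n_j}$ has probability at most $n_{j-1}/n_j\le j^{-2}$. By (3.2) and the Borel–Cantelli lemma, the lim sup is at least $1-C\sqrt\eta$. Let $\eta\to0$. □

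**4. Kernels with power tails.** We now take the kernels that Stute considered. Let $K$ be right continuous and of bounded variation, and let it tend to zero at $\pm\infty$. Suppose that it is nonincreasing on $[x_0,\infty)$ and nondecreasing on $(-\infty,-x_0]$ for some $x_0>0$. It may change sign in between. Put $D_n=\sup_{t\in I}|f_n(t)-\bar f_n(t)|$.

THEOREM 4.1. *Under* (i)–(iii) *the following hold almost surely.*

(a) *If $\int K^2<\infty$, then* (0.1) *is valid.*

(b) *If $K(x)\sim|x|^{-1/2}(\ln|x|)^\kappa$ as $|x|\to\infty$, with $\kappa>-\frac12$, then*
$$\limsup_{n\to\infty}\frac{\sqrt{na_n}\,D_n}{(\ln a_n^{-1})^{1+\kappa}}=c_\kappa\max_I\sqrt f,\qquad c_\kappa=\begin{cases}2/\sqrt{1+2\kappa},&\kappa\le0,\\2/(1+\kappa),&\kappa\ge0.\end{cases}$$

(c) *If $K(x)\sim|x|^{-\lambda}$ as $|x|\to\infty$, with $0<\lambda<\frac12$, then*
$$\limsup_{n\to\infty}\sqrt{\frac{na_n^{2-2\lambda}}{2\ln\ln n}}\,D_n=\max_{t\in I}\big(\operatorname{Var}|t-\xi_1|^{-\lambda}\big)^{1/2}.$$

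PROOF. Write $L=\ln a^{-1}$, and write $K$ as a unimodal kernel plus a kernel of bounded variation with compact support. By (0.1) the latter is negligible in (b) and (c). In those cases we may assume that $K$ is unimodal. Let $H$ and $\Delta$ refer to the level $c(r/a)$. By (3.1),
$$H_{a,t}(\varepsilon)\le\ln(1+C/\varepsilon^2)\le L+\ln(1+Ca/\varepsilon^2),\tag{4.1}$$
where $C$ may now depend on $K$ and $f$.

(a) Truncating the unimodal summand $K_0$ from above changes it only on a compact set. So we may make $\int K_0^2$ arbitrarily small. By monotonicity $K_0^2(x)=o(1/|x|)$, whence $\sigma_a^2\le(1+o(1))\,a\max_If\int K_0^2$ for this summand. By (4.1), $B(a,\ell)\le\sigma_a\sqrt{2(\ell+L)}+O(\sqrt a)$. Apply the first part of Theorem 3.1 to $K_0$, and (0.1) to the other summand.

For (b) and (c), let $0<s\le2r/a$ and split $K^{c(r/a)}$ at the level $c(s/2)$. The upper part and its translate by $s$ do not overlap. The lower part is controlled by (3.1). Thus
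$$\Big|\sqrt{\Delta(s)}-\Big(2\int(K^{c(s/2)})^2\Big)^{1/2}\Big|\le\sqrt{2s}\,c(s/2).\tag{4.2}$$

(b) Uniformly on $I$ we have $\sigma_a^2(t)\sim2f(t)\,aL^{2\kappa+1}/(2\kappa+1)$. Indeed, the squared mean is $O(aL^{2\kappa})$, and so is the contribution from outside any fixed neighbourhood of $t$. Hence (E) holds. By (4.2),
$$\Delta(e^{uL})\sim4(uL)^{2\kappa+1}/(2\kappa+1),\qquad0<u<1.$$
Put $\varepsilon=z\sqrt{f(t)a}\,L^\kappa$. Since $\Delta$ is monotone, Laplace's method gives, uniformly in $t$,
$$\frac{H_{a,t}(\varepsilon)}L\to\varphi(z)=\min_{0\le u\le1}\Big\{1-u+\frac{u^{2\kappa+1}}{(2\kappa+1)z^2}\Big\}.$$
The term $\sigma_a^2(t)/(2\varepsilon^2L)$ tends to the value of the bracket at $u=1$. By (iii), (4.1) and dominated convergence,
$$B(a_n,\ln\ln n)\sim\max_I\sqrt{fa_n}\;(\ln a_n^{-1})^{1+\kappa}\int_0^\infty\varphi(z)\,dz.$$
For $\kappa\le0$ the minimum is attained at $u=0$ or $u=1$. For $\kappa>0$ it is attained at $u=\min\{z^{1/\kappa},1\}$. In both cases $\int\varphi=c_\kappa$.

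(c) We have $K(x)\le C|x|^{-\lambda}$, and $f$ is bounded near $I$. So $a^{-2\lambda}\sigma_a^2(t)$ converges uniformly to the continuous positive function $\operatorname{Var}|t-\xi_1|^{-\lambda}$, and (E) holds. By (4.2), $a\Delta(s/a)\le Ca^{2\lambda}s^{1-2\lambda}$ for $s\le2r$; beyond $2r$ the left side is constant. Hence $\int H_{a,t}(\varepsilon)\,d\varepsilon=O(a^\lambda)$, and $B(a,\ell)=\sigma_a\sqrt{2\ell}+O(\sigma_a)$. □

Part (a) can also be derived from (0.1) and the bounds of Giné and Guillou (2002). Part (b) shows why the entropy integral is needed. For $\kappa>0$ the classical expression $(2\max_t\operatorname{Var}f_n(t)\,\ln a_n^{-1})^{1/2}$ has the right order, but its constant $2/\sqrt{1+2\kappa}$ is too large.

For monotone tails $K(x)\sim|x|^{-\lambda}$, the exact almost sure rates are therefore
$$\Big(\frac{\ln a_n^{-1}}{na_n}\Big)^{1/2},\qquad\frac{\ln a_n^{-1}}{(na_n)^{1/2}},\qquad\Big(\frac{\ln\ln n}{na_n^{2-2\lambda}}\Big)^{1/2}$$
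for $\lambda>\frac12$, $\lambda=\frac12$ and $\lambda<\frac12$, respectively. Since $\max\{1,2-2\lambda\}<1+1/(2\lambda+1)$, the rate in Theorem 1.4 of Stute (1982) is not exact for any such kernel.

REFERENCES

[1] AMBROSIO, L., GIGLI, N. and SAVARÉ, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

[2] ARGUIN, L.-P. and OUIMET, F. (2016). Extremes of the two-dimensional Gaussian free field with scale-dependent variance. *ALEA* **13** 779–808.

[3] BOLTHAUSEN, E., DEUSCHEL, J.-D. and GIACOMIN, G. (2001). Entropic repulsion and the maximum of the two-dimensional harmonic crystal. *Ann. Probab.* **29** 1670–1692.

[4] BOLTHAUSEN, E. and KISTLER, N. (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* **16** 1–14.

[5] BOVIER, A. and KURKOVA, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.* **40** 481–495.

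[6] DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

[7] DUDLEY, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* **1** 290–330.

[8] FERNIQUE, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480** 1–96.

[9] FEYDY, J., SÉJOURNÉ, T., VIALARD, F.-X., AMARI, S., TROUVÉ, A. and PEYRÉ, G. (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *Proc. AISTATS* 2681–2690.

[10] FUJISHIGE, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* **5** 186–196.

[11] GINÉ, E. and GUILLOU, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** 907–921.

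[12] GINÉ, E., KOLTCHINSKII, V. and ZINN, J. (2004). Weighted uniform consistency of kernel density estimators. *Ann. Probab.* **32** 2570–2605.

[13] GUO, D., SHAMAI, S. and VERDÚ, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** 1261–1282.

[14] KOLCHINSKY, A. and TRACEY, B. D. (2017). Estimating mixture entropy with pairwise distances. *Entropy* **19** 361.

[15] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

[16] LEINSTER, T. and MECKES, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy* **18** 88.

[17] LIU, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

[18] MOSSEL, E., NILES-WEED, J., SUN, N. and ZADIK, I. (2025). A Bayesian proof of the spread lemma. *Random Structures Algorithms* **66**.

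[19] STUTE, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

[20] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[21] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[22] VARRON, D. and VAN KEILEGOM, I. (2011). Uniform in bandwidth exact rates for a class of kernel estimators. *Ann. Inst. Statist. Math.* **63** 1077–1102.

[23] ZADIK, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.
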